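\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\mathsf{sgn}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\inv}{\mathsf{inv}}
\newcommand{\spu}{\mathsf{spu}}

\title{Information Bottleneck Meets Label Noise:\\ The Sample Complexity of Out-of-Distribution Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahuja et al.\ (2021) showed that an information bottleneck can make linear classifiers generalize out-of-distribution (OOD). Their main classification guarantee needs infinite data, and it needs the spurious features to carry no extra information about the label. How much data is really required? What changes if the label leaks into the spurious features? We answer both questions. In their setting, with the other parameters fixed, we show that $\tilde\Theta(dr^2/\epsilon)$ samples are necessary and sufficient for error $\epsilon$ under all spurious shifts of size $r$ in dimension $d$. We then let the label enter the spurious features additively, which defeats their objective. If labels are flipped with probability $q>0$, a modified bottleneck objective still succeeds, with any number of training environments, including one. The price is a sample size of $((1-q)/q)^{(1+o(1))B}$, where $B$ is the ratio of the largest to the smallest invariant margin. This exponent is exact.
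\end{abstract}

\section{Introduction}

A classifier that leans on spurious features can fail when those features shift. Invariant risk minimization (IRM) \citep{irm} tries to detect them by comparing training environments. Ahuja et al.\ \citep{ibirm} observed that, in classification, this comparison can be uninformative when the invariant features are fully informative about the label (FIIF). They added an information bottleneck (IB) to IRM and to empirical risk minimization (ERM). The classification part of their main result (Theorem 4) says that IB-IRM and IB-ERM generalize OOD when the spurious features are a linear function of the invariant ones plus independent noise.

That result concerns population distributions and gives no sample size. It also excludes partially informative invariant features (PIIF). For PIIF classification, the appendix of \citep{ibirm} treats unscrambled binary features in two or more environments. Deng and Jia \citep{csib} later showed that IB-IRM can fail when the label causes the spurious features. Their remedy requires supervision on counterfactual inputs.

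\textbf{Our contributions.} We strengthen the classification theorem of \citep{ibirm} in three ways (Table \ref{tab}).
First, we extend the exact OOD guarantee to spurious features that depend on both the invariant features and the label. We allow unknown linear scrambling and noise that depends on the invariant features, and we need neither diverse environments nor counterfactuals.
Second, we give an estimator with a finite-sample guarantee for this whole model. To our knowledge, none was known even for the FIIF model of \citep{ibirm}.
Third, we prove lower bounds for all learners. They match our FIIF rate in the dimension, the shift size and the error up to logarithms, and they match our PIIF exponent exactly.
We also repair a gap in how \citep{ibirm} normalizes the predictor.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
& \multicolumn{2}{c}{Population guarantee} & \multicolumn{2}{c}{Number of samples}\\
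Setting & Theorem 4 of \citep{ibirm} & Theorem \ref{thm:pop} & Sufficient (Theorem \ref{thm:main}) & Necessary (Theorems \ref{thm:lb1}, \ref{thm:lb2})\\
\midrule
FIIF & yes (see Section \ref{sec:bg}) & yes & $\tilde O(dB^4r^2/\epsilon)$ & $\tilde\Omega(dB^2r^2/\epsilon)$\\
PIIF, $q>0$ & no & yes & $\tilde O\big(dB^4r^2/\epsilon+dB^2(\tfrac{1-q}{q})^{B}\big)$ & $\tfrac12(\tfrac{1-q}{q})^{B-1}$\\
\bottomrule
\end{tabular}
\caption{Results for linear classification. The noise level $q$, the tail constant $\kappa$ and the number of environments are held fixed. Tildes hide powers of the logarithm of the bound.}
\label{tab}
\end{table}

\section{OOD generalization and the bottleneck: background \& failures}
\label{sec:bg}

\textbf{Background.} We use the framework of \citep{ibirm}, with labels in $\{-1,1\}$ and $\sgn(0)=1$. The risk of a classifier $f$ in environment $e$ is $R^e(f)=\Pb(f(X^e)\neq Y^e)$. From $K\ge1$ training environments $\mathcal E_{tr}\subset\mathcal E_{all}$, we want to solve
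\begin{equation}
\min_f\max_{e\in\mathcal E_{all}}R^e(f). \label{eq:ood}
\end{equation}

\begin{assumption}\label{a:sem}\textbf{Linear classification model.} In each $e\in\mathcal E_{all}$,
\[
Y^e\leftarrow y^*(Z^e_\inv)\,N^e,\qquad y^*(z)=\sgn(w^*\cdot z),\qquad X^e\leftarrow S(Z^e_\inv,Z^e_\spu).
\]
Here $Z^e_\inv\in\R^m$, $Z^e_\spu\in\R^o$, $d=m+o$, and $S\in\R^{d\times d}$ is invertible. The sign $N^e$ is independent of $Z^e_\inv$ and equals $-1$ with probability $q<\frac12$.
\end{assumption}

A training example $(E,X,Y)$ is obtained by picking $E$ uniformly from $\mathcal E_{tr}$ and sampling from that environment. Variables without a superscript refer to this pooled distribution. We write $Z=Z_\inv$ and $\rho=q/(1-q)$.

\begin{assumption}\label{a:spu}\textbf{Spurious features in training.} There are $A\in\R^{o\times m}$ and $b^e\in\R^o$ such that
\[
Z_\spu\leftarrow AZ+V,\qquad V=b^EY+W,\qquad \E[W\mid Z]=0,\qquad N\perp(E,Z,W).
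\]
The variables $Z$ and $W$ are bounded, and $\Omega=\E[VV^{\mathsf T}]$ is positive definite.
\end{assumption}

\begin{assumption}\label{a:mar}\textbf{Strictly separable invariant features.} $1\le|w^*\cdot Z|\le B$ almost surely.
\end{assumption}

\begin{assumption}\label{a:sup}\textbf{Invariant feature support overlap.} In each $e\in\mathcal E_{all}$, $Z^e_\inv$ lies almost surely in the closed support $\mathcal Z$ of $Z$.
\end{assumption}

We take $\mathcal E_{all}$ to contain every environment allowed by Assumptions \ref{a:sem} and \ref{a:sup}, so spurious features are arbitrary at test time. The value of \eqref{eq:ood} is then $q$: the rule $y^*$ attains it, and nothing does better when $Z^e_\spu$ is constant.

We call an instance FIIF if every $b^e$ is zero. The classification theorem of \citep{ibirm} concerns the FIIF instances in which, within each environment, $W$ is continuous, centered and independent of $Z$. Its boundedness and separability conditions give Assumption \ref{a:mar} after rescaling $w^*$. If $q>0$ and some $b^e\ne0$, the instance is PIIF.

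\textbf{Understanding the failures: label leakage.} Take one environment with $q>0$, $S=I$, $Z$ uniform on $\{\pm1,\pm2\}$ and $Z_\spu=Y$. The score $Z_\spu$ has error $0$ and entropy $\log2$. Every nonzero multiple of $Z$ has error at least $q$ and entropy $\log 4$. So ERM, IRM, IB-ERM and IB-IRM all prefer the spurious feature. This failure is due to \citep{csib}.

\textbf{Understanding the failures: normalization.} Differential entropy decreases when a score is scaled down, so \citep{ibirm} bounds the norm of the weights from below. Their proof then removes the spurious weights, which can violate that bound. Appendix \ref{app:pop} gives a FIIF example in which the norm-constrained program does prefer a spurious predictor. We fix the scale through the margin instead.

\section{Limits of OOD generalization from finite samples}

An estimated classifier will usually keep a small spurious weight, which a large enough shift can exploit. We therefore measure how large a shift it withstands. Define the error at radius $r$ by
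\[
\err_r(f)=\Pb\Big(\exists v:\ v^{\mathsf T}\Omega^{-1}v\le r^2\ \text{ and }\ f\big(S(Z,AZ+v)\big)\ne y^*(Z)\Big).
\]
Suppose that $Z^e_\inv$ has density at most $D$ with respect to the law of $Z$, and that $Z_\spu^e-AZ^e_\inv$ stays in this ellipsoid. Then $R^e(f)\le q+D\,\err_r(f)$, however the spurious features depend on the label.

\begin{assumption}\label{a:tail}\textbf{Tail constant.} For every $\phi\neq0$, almost surely $\E\big[\exp\big(\frac{(\phi\cdot V)^2}{\kappa^2\phi^{\mathsf T}\Omega\phi}\big)\,\big|\,Z\big]\le2$.
\end{assumption}

Under Assumption \ref{a:spu} this always holds for some finite $\kappa$, so it only names a parameter. Jensen's inequality gives $\kappa\ge1$. Below, an \emph{instance} satisfies Assumptions \ref{a:sem}--\ref{a:tail}. A learner sees $n$ independent training examples. It \emph{$(r,\epsilon)$-learns} a class of instances if, on each of them, its output has $\err_r\le\epsilon$ with probability at least $3/4$. Learners may be randomized, may know $q$ and $B$, and may output nonlinear classifiers. The letters $c,C$ denote positive absolute constants.

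\begin{theorem}\label{thm:lb1}\textbf{The cost of large shifts.} Let $d\ge4$, $B\ge3$, $0\le q<\frac12$, $0<\epsilon\le\frac18$ and $Br\ge C\sqrt{\log(d/\epsilon)}$. Any learner that $(r,\epsilon)$-learns the FIIF instances with $K=1$ and $\kappa=4$ needs
\[
n\ \ge\ \frac{c\,dB^2r^2}{\epsilon\log^2(dBr/\epsilon)} .
\]
For $B=3$, this holds even if $W$ is continuous and independent of $Z$.
\end{theorem}

\textbf{Significance of Theorem \ref{thm:lb1}.} Letting $r\to\infty$ shows that no sample size delivers the exact guarantee of \citep{ibirm} uniformly over instances. For fixed $B$, the tolerated shift can grow at most like $\sqrt{\epsilon n/d}$, up to logarithms. Label leakage creates a second obstacle, which appears already at radius one.

\begin{theorem}\label{thm:lb2}\textbf{The cost of label leakage.} Let $0<q<\frac12$, $B\ge1$, $d\ge3$ and $K\ge1$. Any learner that $(1,q/2)$-learns the PIIF instances with $\kappa=2$ needs
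\[
n\ \ge\ \frac12\Big(\frac{1-q}{q}\Big)^{B-1}.
\]
If $q=0$ and $b^e\ne0$ is allowed, no learner solves \eqref{eq:ood} on all instances, even from the exact training distribution.
\end{theorem}

\textbf{Significance of Theorem \ref{thm:lb2}.} A cause of the label and an effect of the label can look alike everywhere except at their most extreme values, and these can be exponentially rare. Without label noise they can look alike everywhere. We show next that any positive noise level lets us tell them apart.

\section{Information bottleneck meets label noise}

\textbf{Why label noise?} Consider a score $T=\theta\cdot X$. If $T$ does not use the leaked label, both labels occur at every level of $T$, because flips are independent of the score. If it does, the two classes are translated relative to each other. Since the features are bounded, only one label then occurs at the highest levels of $T$. So we can detect leakage by asking that the error rate be invariant across the levels of the score.

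\textbf{Why the bottleneck?} Level invariance still permits a small weight on the noise $W$. Averaging $W$ out preserves the margin and compresses the score, so a bottleneck removes that weight. We combine the two ideas in the information bottleneck with level invariance (IB-LI):
\begin{equation}
\min_{\theta\in\R^d}\ \E[T^2]\quad\text{s.t.}\quad |T|\ge1\ \text{ and }\ \Pb\big(Y\ne\sgn(T)\mid T,E\big)=q\quad\text{almost surely.} \label{eq:ibli}
\end{equation}
As in \citep{ibirm}, the target error is set to $q$. On FIIF instances the last constraint is equivalent to having average risk $q$, so \eqref{eq:ibli} is a margin-normalized form of IB-ERM.

\begin{theorem}\label{thm:pop}\textbf{IB-LI solves OOD generalization.} Let Assumptions \ref{a:sem}--\ref{a:sup} hold, and suppose that $q>0$ or that the instance is FIIF. Then \eqref{eq:ibli} has a solution. Every solution puts zero weight on $Z_\spu$ and solves \eqref{eq:ood}.

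If $W$ is centered and independent of $Z$ within each training environment, the last conclusion also holds with the objective $\sum_{e\in\mathcal E_{tr}}h(\theta\cdot X^e+\zeta)$. Here $h$ is differential entropy and $\zeta$ is independent standard Gaussian noise.
\end{theorem}

\textbf{Significance of Theorem \ref{thm:pop}.} The theorem covers every classification instance in Theorem 4 of \citep{ibirm}. It also covers leakage of any strength, including cases where $Z_\spu$ predicts the training labels perfectly. By Theorem \ref{thm:lb2}, the one case it excludes cannot be solved in general.

\subsection{Proposed approach}

With finite data we impose level invariance and the bottleneck one after the other. Fix $\epsilon,\delta\in(0,1)$ and set $\Lambda=\log\big(20K(n+1)^{d+1}/\delta\big)$. For $q>0$, also set
\[
n_0=\frac{32B^2\Lambda}{q},\qquad \rho_1=\Big(1-\frac1{2B}\Big)\rho .
\]
Call a set of examples \emph{mixed} if the following holds for both labels $y$: when the set has at least $n_0$ examples labelled $y$, it has at least $\rho_1$ times as many labelled $-y$.

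\textbf{Step 1: denoise the labels.} Choose $\tilde\theta$ to minimize the number of training errors of $\sgn(\theta\cdot x)$ subject to
\begin{equation}
1\le|\theta\cdot X_i|\le B\ \ \forall i,\qquad \{i:E_i=e,\ s\,\theta\cdot X_i\ge t\}\text{ is mixed}\ \ \forall e\in\mathcal E_{tr},\ s=\pm1,\ t\in\R. \label{eq:step1}
\end{equation}
Take $\tilde\theta=0$ if this is infeasible. Put $\hat y_i=\sgn(\tilde\theta\cdot X_i)$.

\textbf{Step 2: reweight and compress.} Let $\tau=\rho$. Give example $i$ the weight $\hat\omega_i=\tau$ if $\hat y_i=Y_i$, and $\hat\omega_i=1$ otherwise. Output $\hat f(x)=\sgn(\hat\theta\cdot x)$, where $\hat\theta$ minimizes the convex function
\begin{equation}
\mathcal L(\theta)=\sum_{i=1}^n\hat\omega_i\Big[(\theta\cdot X_i)^2+M\,(1-\hat y_i\,\theta\cdot X_i)_+^2\Big],\qquad M=\frac{128B^2}{\tau\epsilon}. \label{eq:step2}
\end{equation}
The weights balance flipped and unflipped examples, which turns the leaked label into centered noise. The \emph{FIIF version} of the method drops the constraints \eqref{eq:step1} and uses $\tau=1$.

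\begin{theorem}\label{thm:main}\textbf{Finite-sample OOD generalization.} Let Assumptions \ref{a:sem}--\ref{a:tail} hold, let $r\ge1$, and define
\[
n_1=\frac{C\kappa^4B^4r^2\,\Lambda\log(n+1)}{(1-2q)^2\,\epsilon}.
\]
In each of the following cases, $\err_r(\hat f)\le\epsilon$ with probability at least $1-\delta$.

$\bullet$ \textbf{Fully informative invariant features.} The instance is FIIF, the FIIF version is used, and $n\ge n_1$.

$\bullet$ \textbf{Fully or partially informative invariant features.} The vectors $b^e$ are arbitrary, $q>0$, and
\[
n\ \ge\ \frac{n_1}{\rho^5}+\frac{512\,KB^2\Lambda}{q}\Big(\frac{1-q}{q}\Big)^{B}.
\]
\end{theorem}

\textbf{Significance of Theorem \ref{thm:main} and remarks.} Note that $\Lambda=O(d\log(n+1)+\log(K/\delta))$. Fix $q$, $B\ge3$ and $\kappa\ge4$. In the range of Theorem \ref{thm:lb1}, the optimal sample size for FIIF instances is then $\tilde\Theta(dr^2/\epsilon)$. Now fix $q>0$, $K$, $d\ge3$, $\kappa\ge2$, $r\ge1$ and $\epsilon\le q/2$, and let $n^*(B)$ be the optimal sample size when leakage is allowed. Theorems \ref{thm:lb2} and \ref{thm:main} give
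\[
\lim_{B\to\infty}\frac{\log n^*(B)}{B}=\log\frac{1-q}{q}.
\]
The exponential term is additive: it multiplies neither $r^2$ nor $1/\epsilon$. The bounds do not depend on $A$ or on the conditioning of $S$.

\section{Extensions, limitations, and future work}

\textbf{On computation.} Step 2 is a convex quadratic program. On FIIF instances, Step 1 can be replaced by a known efficient learner. This gives a polynomial-time method that uses polynomially more samples (Appendix \ref{app:main}). We do not have an efficient implementation of Step 1 under leakage.

\textbf{On the assumptions and the rates.} The method uses $B$ and, under leakage, $q$. The label must enter the spurious features additively. We do not improve the regression part of Theorem 4 of \citep{ibirm}, which rests on \citep{irm}. The best power of $B$ in the FIIF rate lies between $2$ and $4$ and remains open, and we have not optimized the powers of $\kappa$ and $\rho$. We report no experiments.

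\section{Conclusion}

For fixed margin ratio, noise level and tail constant, a bottleneck on the score removes spurious features at the best possible rate, up to logarithms. With level invariance it also handles additive label leakage, provided that the labels are noisy. The exponential cost of leakage is determined by the noise odds and the margin ratio.

\begin{thebibliography}{99}\small
\bibitem{aaronson} S.~Aaronson, L.~L.~Lee, J.~Li. Sparsity and out-of-distribution generalization. arXiv:2603.07388, 2026.
\bibitem{ibirm} K.~Ahuja, E.~Caballero, D.~Zhang, J.-C.~Gagnon-Audet, Y.~Bengio, I.~Mitliagkas, I.~Rish. Invariance principle meets information bottleneck for out-of-distribution generalization. NeurIPS, 2021.
\bibitem{eirm} K.~Ahuja, J.~Wang, A.~Dhurandhar, K.~Shanmugam, K.~Varshney. Empirical or invariant risk minimization? A sample complexity perspective. ICLR, 2021.
\bibitem{irm} M.~Arjovsky, L.~Bottou, I.~Gulrajani, D.~Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
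\bibitem{bfkv} A.~Blum, A.~Frieze, R.~Kannan, S.~Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.
\bibitem{bbl} S.~Boucheron, O.~Bousquet, G.~Lugosi. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics, 2005.
\bibitem{ifm} Y.~Chen, E.~Rosenfeld, M.~Sellke, T.~Ma, A.~Risteski. Iterative feature matching: toward provable domain generalization with logarithmic environments. NeurIPS, 2022.
\bibitem{csib} B.~Deng, K.~Jia. Counterfactual supervision-based information bottleneck for out-of-distribution generalization. arXiv:2208.07798, 2022.
\bibitem{grs} A.~Ghosh, T.~Roughgarden, M.~Sundararajan. Universally utility-maximizing privacy mechanisms. STOC, 2009.
\bibitem{white} F.~Holstege, B.~Wouters, N.~van Giersbergen, C.~Diks. Whitening improves robustness to spurious correlations in linear probes. arXiv:2609.39177, 2026.
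\bibitem{iib} B.~Li et al. Invariant information bottleneck for domain generalization. arXiv:2106.06333, 2021.
\bibitem{liduan} K.-C.~Li, N.~Duan. Regression analysis under link violation. Annals of Statistics, 1989.
\bibitem{jtt} E.~Z.~Liu et al. Just train twice: improving group robustness without training group information. ICML, 2021.
\bibitem{anm} J.~Peters, D.~Janzing, B.~Sch\"olkopf. Causal inference on discrete data using additive noise models. IEEE TPAMI, 2011.
\bibitem{sd} M.~Pezeshki et al. Gradient starvation: a learning proclivity in neural networks. NeurIPS, 2021.
\bibitem{puli} A.~Puli, L.~Zhang, Y.~Wald, R.~Ranganath. Don't blame dataset shift! Shortcut learning due to gradients and cross entropy. arXiv:2308.12553, 2023.
\bibitem{risks} E.~Rosenfeld, P.~Ravikumar, A.~Risteski. The risks of invariant risk minimization. ICLR, 2021.
\bibitem{hdp} R.~Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
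\bibitem{wald} Y.~Wald, A.~Feder, D.~Greenfeld, U.~Shalit. On calibration and out-of-domain generalization. NeurIPS, 2021.
\bibitem{isr} H.~Wang, H.~Si, B.~Li, H.~Zhao. Provable domain generalization via invariant-feature subspace recovery. ICML, 2022.
\end{thebibliography}

\appendix
\section{Appendix}

\textbf{Organization.} Section \ref{app:not} fixes notation and lists the standard facts we use. Sections \ref{app:lb1}--\ref{app:main} prove Theorems \ref{thm:lb1}--\ref{thm:main} in order, with remarks after the proofs. Section \ref{app:rel} discusses related works.

\subsection{Notation and standard facts}
\label{app:not}

Since $S$ is invertible, the identity
\[
\theta\cdot S(z,Az+v)=a\cdot z+\phi\cdot v
\]
defines a linear bijection $\theta\leftrightarrow(a,\phi)\in\R^m\times\R^o$. The vector $\phi$ is the weight on $Z_\spu$. We write $\theta^*\leftrightarrow(w^*,0)$ and $\theta^+\leftrightarrow(a,0)$. On training data,
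\begin{equation}
T=\theta\cdot X=T^0+\mu^EY,\qquad T^0=a\cdot Z+\phi\cdot W,\qquad \mu^e=\phi\cdot b^e. \label{eq:dec}
\end{equation}
For sample points we write $y_i^*=y^*(Z_i)$. Halfspaces are closed and affine, and include the empty set and the whole space.

\begin{itemize}
\item[(F1)] Halfspaces cut at most $(n+1)^{p+1}$ subsets out of $n$ points of $\R^p$ (Sauer's lemma).
\item[(F2)] Let $\hat P$ be the empirical law of $n$ independent draws from a law $P$ on $\R^p$. With probability at least $1-\delta$, every halfspace $\mathcal H$ satisfies $P(\mathcal H)\le2\hat P(\mathcal H)+C(p\log(n+1)+\log(1/\delta))/n$ \citep[Theorem 5.1]{bbl}.
\item[(F3)] If $\E U=0$ and $\E e^{U^2/\kappa^2}\le2$, then $\E e^{sU}\le e^{C\kappa^2s^2}$ for all $s\in\R$ \citep[Proposition 2.5.2]{hdp}.
\item[(F4)] Let $V_i\in\R^o$ be i.i.d.\ with $\E V_iV_i^{\mathsf T}=I$ and $\E e^{(\phi\cdot V_i)^2/\kappa^2}\le2$ for all unit $\phi$. If $n\ge C\kappa^4(o+\log(2/\delta))$, then with probability at least $1-\delta$ we have $\sum_i(\phi\cdot V_i)^2\ge n\|\phi\|^2/2$ for all $\phi$. This is \citep[Theorem 4.6.1]{hdp}, applied after multiplying each $V_i$ by an independent random sign.
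\item[(F5)] Suppose $\mathcal M\ge2$ distributions have pairwise Kullback--Leibler divergence at most $\beta$. Any test identifies a uniformly chosen one with probability at most $(\beta+\log2)/\log\mathcal M$ (Fano's inequality).
\end{itemize}

\subsection{Proof of Theorem \ref{thm:lb1}: the cost of large shifts}
\label{app:lb1}

Let $\bar n=dB^2r^2/\epsilon$. We may assume $n\le\bar n$. Set
\[
o=d-2,\qquad \sigma=3/B,\qquad L=\sqrt{2\log(200\bar n)},\qquad \eta=26\sigma L/r=78L/(Br).
\]
We have $L^2=2\log(200d/\epsilon)+4\log(Br)$, so the hypothesis on $Br$ gives $\eta\le\frac12$ when $C$ is large.

\textbf{The instances.} Fix a unit vector $u\in\R^{o+1}$. Let $G$ be a standard Gaussian vector in $\R^{o+1}$, conditioned on $|u\cdot G|\le L$ and $\|G_\perp\|\le L'$. Here $G_\perp$ is the component orthogonal to $u$, and it remains independent of $u\cdot G$. Take $L'$ so large that the second condition fails with probability at most $1/(100\bar n)$ and that the conditioned $G_\perp$ has variance at least $\frac12$ in each direction of $u^\perp$. The first condition fails with probability at most $2e^{-L^2/2}=1/(100\bar n)$.

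With an independent uniform sign $s$ and independent label noise $N$, put $Y=sN$ and
\[
X=(X_1,X')=\begin{cases}(2Ls,\ G)&\text{with probability }1-4\epsilon,\\ (0,\ \sigma(2Lsu+G))&\text{with probability }4\epsilon\quad\text{(the rare branch).}\end{cases}
\]
Let $Z=(X_1,u\cdot X')$, and let $Z_\spu=W$ list the coordinates of $X'$ along an orthonormal basis of $u^\perp$. Take $A=0$ and $w^*=(1,1)/(\sigma L)$.

Then $s\,w^*\cdot Z$ lies in $[B/3,B]$ on the first branch and in $[1,3]$ on the rare branch. So $y^*(Z)=s$ and Assumption \ref{a:mar} holds. The branch is a function of $Z$. Given $Z$, the noise $W$ is distributed as $G_\perp$ or $\sigma G_\perp$. Hence $\E[W\mid Z]=0$ and $\Omega\succeq I/4$. A standard Gaussian $g$ has $\E e^{g^2/4}=\sqrt2$, and the conditioning increases this by a factor of at most $1/0.99$. So $\kappa=4$ is valid. If $B=3$, then $\sigma=1$ and $W$ is independent of $Z$.

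\textbf{A packing.} By comparing volumes, the unit ball of $\R^o$ contains $2^o$ points $p_j$ at pairwise distance at least $\frac12$. Let $u_j=(\sqrt{1-\eta^2\|p_j\|^2},\ \eta p_j)$. Any two distinct members $u,u'$ of this family satisfy $\eta/2\le\|u-u'\|\le4\eta$ and $\|u+u'\|\ge1$.

\textbf{No classifier succeeds on two instances.} Suppose $\err_r(f)\le\epsilon$ under both $u$ and $u'$. Each sign on the rare branch has probability $2\epsilon$, and $\Omega\succeq I/4$. So there is $t\in[\sigma L,3\sigma L]$ such that $f(0,x')=1$ whenever $u\cdot x'=t$ and $\|x'\|\le r/2$. Likewise there is $t'\in[-3\sigma L,-\sigma L]$ such that $f(0,x')=-1$ whenever $u'\cdot x'=t'$ and $\|x'\|\le r/2$. Consider
\[
x'=\frac{t+t'}{\|u+u'\|^2}(u+u')+\frac{t-t'}{\|u-u'\|^2}(u-u').
\]
Since $u+u'\perp u-u'$, it satisfies $u\cdot x'=t$ and $u'\cdot x'=t'$. Its norm is at most $2\sigma L+12\sigma L/\eta\le13\sigma L/\eta=r/2$. This is a contradiction.

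\textbf{Testing.} A successful learner therefore identifies $u_j$ with probability at least $3/4$. Now remove the conditioning on $G$, keeping $Y=sN$. This changes the law of the sample by at most $1/50$ in total variation, so the success probability is still at least $0.73$.

Revealing $s$ and the branch can only increase the divergence between two of these laws, and only the rare branch depends on $u$. So the divergence is at most
\[
n\cdot4\epsilon\cdot\tfrac12\|2L(u-u')\|^2\le128\,n\epsilon L^2\eta^2 .
\]
Since $o\ge2$, (F5) gives $128\,n\epsilon L^2\eta^2\ge o/10$. Thus $n\ge c\,dB^2r^2/(\epsilon L^4)$. Finally, $L^2\le C\log(dBr/\epsilon)$. \qed

\subsection{Proof of Theorem \ref{thm:lb2}: the cost of label leakage}

It suffices to treat $d=3$ and $K=1$, since we can pad $Z$ with zeros and repeat the environment. Let $D$ be the largest odd integer not exceeding $B$. For $j\in\mathbb Z$ define
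\[
(x_j,y_j)=\begin{cases}\big((1,\ 1+j,\ 1-j),\ +1\big)&j\text{ even},\\ \big((1,\ j,\ -j),\ -1\big)&j\text{ odd}.\end{cases}
\]
All these examples satisfy $X_2+X_3=X_1+Y$. Let $P_1$ give $(x_j,y_j)$ mass proportional to $\rho^{|j|}$ for $-D-1\le j\le D$. Let $P_2$ do the same for $-D\le j\le D+1$. Both have the normalizing constant $1+\rho^{D+1}+2\Sigma$, where $\Sigma=\sum_{j=1}^D\rho^j$. Each has just one atom that the other lacks, so their total variation distance is at most $\rho^{D+1}$.

\textbf{Both are PIIF instances.} For $P_1$, take $Z=(X_1,X_2)$, $w^*=(0,1)$ and $Z_\spu=X_3=X_1-X_2+Y$. Thus $A=(1,-1)$, $b=1$, $W=0$ and $\Omega=1$, and $\kappa=2$ is valid. The coordinate $X_2$ takes the odd values $t$ with $|t|\le D$, so Assumption \ref{a:mar} holds.

The value $t$ arises from $j=t-1$, with label $+1$, and from $j=t$, with label $-1$. Given $X_2=t$, the odds of the label $-1$ are $\rho^{|t|-|t-1|}$. This equals $\rho$ for $t>0$ and $1/\rho$ for $t<0$. So $Y\ne\sgn(X_2)$ with probability $q$, independently of $Z$, as required.

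Swapping $X_2$ and $X_3$ sends $j$ to $-j$ and $P_1$ to $P_2$. So $P_2$ is an instance with clean label $\sgn(X_3)$.

\textbf{No classifier succeeds on both.} For $1\le|j|\le D$, the last two coordinates of $x_j$ have opposite signs. Any $f$ therefore disagrees with the clean label at $x_j$ in one of the two instances. Every training point has $|V|=1$, so such a disagreement counts towards $\err_1$. The two values of $\err_1(f)$ thus sum to at least
\[
\frac{2\Sigma}{1+\rho^{D+1}+2\Sigma}\ \ge\ \frac{2\rho}{(1+\rho)^2}=2q(1-q)>q .
\]
They cannot both be at most $q/2$. A successful learner therefore forces the two sample laws to be at total variation distance at least $\frac12$. Hence $n\rho^{D+1}\ge\frac12$, and the bound follows from $D+1>B-1$.

\textbf{The case $q=0$.} Let $Y$ be a uniform sign, let $U_1,U_2$ be uniform on $[-\frac12,\frac12]$, all independent, and put $X=(Y+U_1,Y+U_2)$. Either coordinate can serve as $Z$, with $w^*=2$ and $B=3$. The other is then $Z_\spu$, with $A=0$ and $b=1$. The two instances have the same training distribution. Both allow a test environment concentrated at $x=(1,-1)$, and they give this point opposite labels. \qed

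\subsection{Proof of Theorem \ref{thm:pop}: IB-LI solves OOD generalization}
\label{app:pop}

\begin{lemma}\label{lem:feas} Under the hypotheses of Theorem \ref{thm:pop}, $\theta$ is feasible for \eqref{eq:ibli} if and only if $\mu^e=0$ for all $e\in\mathcal E_{tr}$ and $y^*(Z)\,T\ge1$ almost surely.
\end{lemma}

\textbf{Proof of Lemma \ref{lem:feas}.} If the two conditions hold, then $T=T^0$ and $\sgn(T)=y^*(Z)$. The error event is $\{N=-1\}$, which is independent of $(T,E)$. So $\theta$ is feasible.

Conversely, let $\theta$ be feasible. We first show that $\mu^e=0$. This is immediate for FIIF instances, so let $q>0$. Feasibility gives $\Pb(Y=1\mid T,E)\in[q,1-q]$. Independence of $N$ from $(E,Z,W)$ gives $\Pb(Y=1\mid T^0,E)\in[q,1-q]$. So for all $s\in\R$ and $e\in\mathcal E_{tr}$, both ratios
\[
\frac{\E[\exp(sT)\mathbf 1_{Y=1}\mid E=e]}{\E[\exp(sT)\mathbf 1_{Y=-1}\mid E=e]},\qquad
\frac{\E[\exp(sT^0)\mathbf 1_{Y=1}\mid E=e]}{\E[\exp(sT^0)\mathbf 1_{Y=-1}\mid E=e]}
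\]
lie in $[\rho,1/\rho]$. The expectations are finite because the features are bounded. By \eqref{eq:dec}, the first ratio is $\exp(2s\mu^e)$ times the second. As $s$ is arbitrary, $\mu^e=0$.

Now $T=T^0$, so $N$ is independent of $(T,Z)$. Therefore
\[
q=\Pb(Y\ne\sgn (T))=q+(1-2q)\,\Pb(\sgn (T)\ne y^*(Z)).
\]
So $\sgn (T)=y^*(Z)$ almost surely, and $|T|\ge1$ finishes the proof. \qed

\textbf{Proof of Theorem \ref{thm:pop}.} By Lemma \ref{lem:feas}, the feasible scores form a closed subset of a finite-dimensional subspace of $L^2$, and $w^*\cdot Z$ is one of them. So the minimum is attained.

Let $\theta\leftrightarrow(a,\phi)$ be feasible. Then $\phi\cdot V=\phi\cdot W$, so $\E[T\mid Z]=a\cdot Z$. Conditioning the inequality $y^*(Z)T\ge1$ on $Z$ shows that $\theta^+$ is feasible. Moreover,
\[
\E[T^2]=\E[(a\cdot Z)^2]+\phi^{\mathsf T}\Omega\phi .
\]
Since $\Omega\succ0$, every solution has $\phi=0$.

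For the entropy objective, independence within environment $e$ gives
\[
h(\theta\cdot X^e+\zeta)-h(\theta^+\cdot X^e+\zeta)=I(\phi\cdot W^e;\ \theta\cdot X^e+\zeta)\ge0 .
\]
The two arguments of the mutual information have covariance $\mathsf{Var}(\phi\cdot W^e)$. If $\phi\ne0$, this is positive for some $e$, and the inequality is strict there. So again every solution has $\phi=0$.

A solution thus has score $a\cdot z$ at $S(z,z_\spu)$ for every $z_\spu$, and $y^*(Z)\,a\cdot Z\ge1$ almost surely. The function $y^*$ is continuous on $\mathcal Z$, because $|w^*\cdot z|\ge1$ there. So $y^*(z)\,a\cdot z\ge1$ on all of $\mathcal Z$. By Assumption \ref{a:sup}, the risk is $q$ in every environment. \qed

\textbf{Remark on normalizing by the weights.} The continuous-case program in the appendix of \citep{ibirm} minimizes the entropy of the score plus bounded noise $\zeta$. With a scalar representation, its norm constraints read $c_0\le\|\theta\|\le c_1$ for some $c_0>0$. Take $\zeta$ uniform on $[0,1]$, $K=o=1$, $S=I$, $A=0$ and $b=0$. Let $Z$ have a bounded density, and let $W$ be independent and uniform on $[-\eta,\eta]$.

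The vector of norm $c_0$ in the direction $(2\eta w^*,1)$ has error $q$, so it meets the risk and invariance constraints. Its entropy is at most $\log(1+2c_0\eta(2B+1))$, which tends to $0$ with $\eta$. On the other hand, every score $a\cdot Z$ with $\|a\|\ge c_0$ has density at most some $C_Z$ that does not depend on $\eta$. The entropy power inequality, $e^{2h(U+\zeta)}\ge e^{2h(U)}+e^{2h(\zeta)}$ for independent $U,\zeta$, gives $h(a\cdot Z+\zeta)\ge\frac12\log(1+C_Z^{-2})>0$. So for small $\eta$, no predictor that ignores $Z_\spu$ is optimal for that program.

\subsection{Proof of Theorem \ref{thm:main}: finite-sample OOD generalization}
\label{app:main}

We show that Step 1 recovers all but a few clean labels, and that Step 2 tolerates any such set of mistakes.

\begin{lemma}\label{lem:one} In either case of Theorem \ref{thm:main}, with probability at least $1-\delta/2$, we have $\hat y_i\ne y_i^*$ for at most $2\Lambda/(1-2q)^2$ indices $i$.
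\end{lemma}

\textbf{Proof of Lemma \ref{lem:one}.} Conditionally on all $(E_i,Z_i,W_i)$, the signs $N_i$ are i.i.d. We take our union bounds under this conditioning.

\emph{Scores without leakage.} By (F1), there are at most $(n+1)^{d+1}$ labelings of the form $\sgn(a\cdot Z_i+\phi\cdot W_i)$. Suppose one differs from $(y_i^*)$ exactly on a set $I$. Its number of training errors minus that of $(y_i^*)$ is $\sum_{i\in I}N_i$. By Hoeffding's inequality, this is nonpositive with probability at most $\exp(-|I|(1-2q)^2/2)$. So the following holds except with probability $\delta/20$.
\begin{itemize}
\item[(i)] Any such labeling with no more training errors than $(y_i^*)$ has $|I|\le2\Lambda/(1-2q)^2$.
\end{itemize}
In the first case of the theorem, $(\hat y_i)$ is such a labeling and we are done. We turn to the second case.

\emph{Halfspaces are mixed.} Fix a set $J$ of examples and a label $y$. If $J$ violates the definition of mixed for $y$, then $|J|\ge n_0$ and the fraction of labels $-y$ in $J$ is below
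\[
\frac{\rho_1}{1+\rho_1}=q\,\frac{1-1/(2B)}{1-q/(2B)}\le q\Big(1-\frac1{4B}\Big).
\]
Each example has label $-y$ with probability at least $q$. By the Chernoff bound, the violation has probability at most $\exp(-qn_0/(32B^2))=e^{-\Lambda}$. By (F1), the following holds except with probability $\delta/10$.
\begin{itemize}
\item[(ii)] For every $e$ and every halfspace $\mathcal H\subseteq\R^d$, the set $\{i:E_i=e,\ (Z_i,W_i)\in\mathcal H\}$ is mixed.
\end{itemize}
Let $n^e$ be the number of examples from environment $e$. Since $n\ge8K\Lambda$, an unconditional Chernoff bound gives the following except with probability $Ke^{-n/(8K)}\le\delta/20$.
\begin{itemize}
\item[(iii)] For every $e$, $n^e\ge n/(2K)\ge8n_0\rho^{-B}\ge4n_0\rho_1^{-B}$.
\end{itemize}
The last inequality uses $(1-1/(2B))^B\ge\frac12$. Assume (i)--(iii). By (ii) and Assumption \ref{a:mar}, $\theta^*$ satisfies \eqref{eq:step1}.

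\emph{Feasible scores leak less than their margin.} We claim that every $\theta$ satisfying \eqref{eq:step1} has $|\mu^e|<1$ for all $e$. Suppose instead that $\mu=|\mu^e|\ge1$ for some $e$. The constraints are symmetric under $\theta\mapsto-\theta$, so we may assume that at least $n^e/2$ examples from $e$ have $T_i\ge1$. Define
\[
F_\pm(t)=\#\{i:E_i=e,\ T_i\ge t,\ Y_i=\pm\sgn(\mu^e)\}.
\]
The set $\{i:E_i=e,\ T_i\ge t\}$ has label counts $F_+(t)$ and $F_-(t)$, and it is mixed by \eqref{eq:step1}. By \eqref{eq:dec}, the set $\{i:E_i=e,\ T^0_i\ge t+\mu\}$ has label counts $F_-(t)$ and $F_+(t+2\mu)$, and it is mixed by (ii). So the sequence
\[
\nu_{2j}=F_+(1+2j\mu),\qquad \nu_{2j+1}=F_-(1+2j\mu),\qquad j\ge0,
\]
satisfies $\nu_{l+1}\ge\rho_1\nu_l$ whenever $\nu_l\ge n_0$. By (iii), $\max(\nu_0,\nu_1)\ge n^e/4\ge n_0\rho_1^{-B}$. Induction gives $\nu_l>0$ for $1\le l\le\lfloor B\rfloor+1$.

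Let $l$ be the even number among $\lfloor B\rfloor$ and $\lfloor B\rfloor+1$. Since $\nu_l>0$, some example has $T_i\ge1+l\mu>B$. This contradicts \eqref{eq:step1} and proves the claim.

For $\tilde\theta$ we now have $|T_i-T_i^0|<1\le|T_i|$, so $\hat y_i=\sgn(T_i^0)$ for all $i$. Since $\theta^*$ is feasible, this labeling has no more training errors than $(y^*_i)$. Apply (i). \qed

\begin{lemma}\label{lem:two} Suppose that $\tau=\rho>0$, or that $\tau=1$ and the instance is FIIF. Let $k\ge0$ be an integer, let $\Lambda_k=\Lambda+k\log(n+1)$, and suppose that $r\ge1$ and
\begin{equation}
n\ge C\kappa^4B^4r^2\Lambda_k/(\tau^5\epsilon). \label{eq:n}
\end{equation}
Then the following holds with probability at least $1-\delta/2$. For every $\hat y\in\{\pm1\}^n$ that differs from $(y_i^*)$ in at most $k$ places, every minimizer of \eqref{eq:step2} has $\err_r\le\epsilon$.
\end{lemma}

\textbf{Proof of Lemma \ref{lem:two}.} By changing the basis of the spurious features and absorbing the change into $S$, we may assume $\Omega=I$. Let $\psi(t)=t^2+M(1-t)_+^2$, so that $\mathcal L(\theta)=\sum_i\hat\omega_i\psi(\hat y_i\,\theta\cdot X_i)$. Convexity of $\psi(t)-t^2$ and the Cauchy--Schwarz inequality give, respectively,
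\begin{equation}
\psi(t+s)\ge\psi(t)+\psi'(t)s+s^2,\qquad \psi'(t)^2\le4(1+M)\psi(t)\le8M\psi(t). \label{eq:psi}
\end{equation}

\emph{The ideal weights center the leak.} Let $\omega_i=\tau$ if $N_i=1$ and $\omega_i=1$ otherwise. Note that $\hat\omega_i=\omega_i$ whenever $\hat y_i=y^*_i$. Put $\xi_i=\omega_iV_i$. By Assumption \ref{a:spu},
\[
\E[\xi_i\mid Z_i]=\big(\tau(1-q)-q\big)\,y_i^*\,\E[b^{E_i}\mid Z_i]+\E[\omega_i]\,\E[W_i\mid Z_i]=0 .
\]
The first term vanishes because either $\tau=\rho$ or every $b^e$ is zero. Also $|\phi\cdot\xi_i|\le|\phi\cdot V_i|$. Given $Z_1,\dots,Z_n$, the $\xi_i$ are independent. So (F3) shows that, for fixed unit vectors $g\in\R^n$ and $\phi\in\R^o$ and all $t>0$,
\begin{equation}
\Pb\Big(\sum_ig_i\,\phi\cdot\xi_i>t\ \Big|\ Z_1,\dots,Z_n\Big)\le\exp\big(-t^2/(C\kappa^2)\big). \label{eq:sg}
\end{equation}

\emph{A uniform bound on the gradient.} For $a\in\R^m$ and any $\hat y$ with at most $k$ mistakes, define $g=g(a,\hat y)\in\R^n$ by
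\[
g_i=(\hat\omega_i/\omega_i)\,\hat y_i\,\psi'(\hat y_i\,a\cdot Z_i).
\]
Let $I=\{i:\hat y_i\ne y_i^*\}$ and $J=\{i:y_i^*a\cdot Z_i\ge1\}$. For $i\notin I$,
\[
g_i=2a\cdot Z_i-2M\,\mathbf 1_{i\notin J}\,(y_i^*-a\cdot Z_i).
\]
For fixed $J$ this is affine in $a$. So $g$ lies in a subspace of dimension at most $m+1+k$ that is determined by $I$, $J$ and $Z_1,\dots,Z_n$. By (F1), there are at most $(n+1)^{m+1+k}$ pairs $(I,J)$.

Take a $\frac14$-net of size at most $9^{m+1+k}$ in the unit sphere of each subspace, and one of size at most $9^o$ in the unit sphere of $\R^o$. The supremum of a bilinear form over two unit spheres is at most twice its maximum over such nets. A union bound in \eqref{eq:sg} gives, except with probability $\delta/6$,
\begin{equation}
\Big\|\sum_ig_i\xi_i\Big\|\le H\|g\|\quad\text{for all }g=g(a,\hat y),\qquad\text{where } H^2=C'\kappa^2\Lambda_k \label{eq:H}
\end{equation}
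and $C'$ is an absolute constant. We also assume the conclusions of (F4) for the $V_i$ and of (F2) for the points $y_i^*Z_i$. Each fails with probability at most $\delta/6$.

The rest of the proof is deterministic. Put $\alpha=H\sqrt{8M}/\tau$. For $C$ large, \eqref{eq:n} implies
\begin{equation}
n\ge64\alpha^2B^2r^2/\tau^2\qquad\text{and}\qquad n\ge4kM. \label{eq:n2}
\end{equation}

\emph{The spurious weight is small.} Let $\hat\theta\leftrightarrow(a,\phi)$ be a minimizer. Write $t_i=\hat y_i\,a\cdot Z_i$ and $\mathcal L_+=\mathcal L(\hat\theta^+)=\sum_i\hat\omega_i\psi(t_i)$. All weights lie in $[\tau,1]$, so \eqref{eq:psi} gives $\|g(a,\hat y)\|^2\le8M\mathcal L_+/\tau^2$. Apply the first inequality of \eqref{eq:psi} with $s=\hat y_i\,\phi\cdot V_i$, and then use \eqref{eq:H} and (F4):
\begin{equation}
\mathcal L(\hat\theta)\ \ge\ \mathcal L_++\phi\cdot\sum_ig_i\xi_i+\sum_i\hat\omega_i(\phi\cdot V_i)^2\ \ge\ \mathcal L_+-\alpha\sqrt{\mathcal L_+}\,\|\phi\|+\frac{\tau n}{2}\|\phi\|^2. \label{eq:key}
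\end{equation}
Minimizing the right side over $\|\phi\|$ and using \eqref{eq:n2} gives
\[
\mathcal L(\hat\theta)\ge\mathcal L_+\Big(1-\frac{\alpha^2}{2\tau n}\Big)\ge\frac{\mathcal L_+}{2}.
\]
On the other hand, $\mathcal L(\hat\theta)\le\mathcal L(\theta^*)\le nB^2+kM(1+B)^2\le2nB^2$. Hence $\mathcal L_+\le4nB^2$. Optimality also gives $\mathcal L(\hat\theta)\le\mathcal L_+$, so \eqref{eq:key} and \eqref{eq:n2} yield
\[
\|\phi\|\le\frac{2\alpha\sqrt{\mathcal L_+}}{\tau n}\le\frac{4\alpha B}{\tau\sqrt n}\le\frac1{2r}.
\]

\emph{The invariant part has a margin.} Each index with $t_i\le\frac12$ contributes at least $\tau M/4$ to $\mathcal L_+$. So there are at most $16nB^2/(\tau M)=\epsilon n/8$ such indices. By \eqref{eq:n2}, $k\le\epsilon n/8$. Thus $y_i^*\,a\cdot Z_i\le\frac12$ for at most $\epsilon n/4$ indices. By (F2) and \eqref{eq:n},
\[
\Pb\big(y^*(Z)\,a\cdot Z\le\tfrac12\big)\le\epsilon .
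\]
If $y^*(z)\,a\cdot z>\frac12$ and $\|v\|\le r$, then $y^*(z)(a\cdot z+\phi\cdot v)>0$. Hence $\err_r\le\epsilon$. \qed

\textbf{Proof of Theorem \ref{thm:main}.} Let $k=\lfloor2\Lambda/(1-2q)^2\rfloor$. Then $\Lambda_k\le C\Lambda\log(n+1)/(1-2q)^2$, so the sample size in either case implies \eqref{eq:n}. Lemma \ref{lem:two} holds simultaneously for all labelings with at most $k$ mistakes. It therefore applies to the labeling from Lemma \ref{lem:one}, although both steps use the same data. A union bound completes the proof. \qed

\textbf{Remark on polynomial time in the FIIF case.} Here $N\perp X$, so the pooled data come from a halfspace with random classification noise. For rational inputs of bounded bit length, the algorithm of \citep{bfkv} learns such a halfspace to disagreement $\epsilon'$ with probability $1-\delta'$. Its running time is polynomial in $d$, the bit length, $1/\epsilon'$, $1/\delta'$ and $1/(1-2q)$. Run it on a separate sample with $\epsilon'=\delta/(4n)$ and $\delta'=\delta/4$, and use its predictions as $\hat y_i$. All of them are correct with probability at least $1-\delta/2$, so Lemma \ref{lem:two} applies with $k=0$.

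\subsection{Related works}
\label{app:rel}

\subsubsection{Information bottleneck and output penalties}
The model, the use of a bottleneck and the comparison of $\theta$ with $\theta^+$ come from \citep{ibirm}. Averaging a linear score under a linear conditional mean is older; see \citep{liduan}. Li et al.\ \citep{iib} also combine invariance with compression. Deng and Jia \citep{csib} weaken support overlap and treat spurious mechanisms that we do not, using counterfactual supervision.

Penalizing squared outputs is the spectral decoupling of \citep{sd}. Minimizing $\E[T^2]$ under margin constraints amounts to maximizing the margin after whitening, which \citep{white} studies as a defense against spurious correlations. Puli et al.\ \citep{puli} prove exact recovery from finitely many samples by uniform margins, in a model whose stable feature equals the label. That corresponds to $B=1$, and Theorem \ref{thm:lb1} rules out a uniform guarantee of exact recovery at $B=3$. We claim no novelty for the penalty itself.

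\subsubsection{Theory of OOD generalization}
Guarantees for PIIF classification in \citep{risks,ifm,isr} use Gaussian class-conditional models and several sufficiently different environments. Level invariance is a calibration constraint, and \citep{wald} connects calibration across diverse environments to invariance. The sample complexity of IRM is studied in \citep{eirm}. Aaronson et al.\ \citep{aaronson} give finite-sample OOD bounds when the training and test laws are close on the features used by the target and by the learned hypothesis. Our conditions on the test environment do not involve the learned hypothesis.

\subsubsection{Other ideas used in the proofs}
Inspecting the ends of a support to orient an additive noise model appears in \citep{anm}. Upweighting the mistakes of a first model follows \citep{jtt}. The two-sided geometric law behind Theorem \ref{thm:lb2} is the geometric mechanism of differential privacy \citep{grs}, and the chain of likelihood ratios in Lemma \ref{lem:one} parallels the standard group privacy argument.

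\end{document}
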